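\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\uX}{\mathbf{u}_{\mathcal{X}}}
\newcommand{\proj}{\Pi_{\mathcal{T}_\nu}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Large Deviation Principle\\ for Mismatched Guesswork}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A string drawn i.i.d.\ from a distribution $\mu$ on a finite alphabet is guessed in decreasing order of its likelihood under another distribution $\nu$. Salamatian, Liu, Beirami and M\'edard showed that the normalized logarithm of the number of guesses satisfies a large deviation principle (LDP), and identified its rate function. We give a short, self-contained proof of their theorem. We assume that $\mu$ and $\nu$ are positive, that $\nu$ has a unique most likely letter, and that the projection of $\mu$ on the tilted family of $\nu$ is a positive tilt; their hypotheses imply these. The proof uses one set of strings that is typical for two tilted distributions at once. The first tilt gives the position of this set in the list of guesses, and the second gives its probability. The only probabilistic tool is Chebyshev's inequality: no types are counted and no optimization problem is solved. Under the same assumptions, we recover their formulas for the guesswork moments and for mismatched one-to-one codes.
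\end{abstract}

\section{Introduction}

Let a string $X^n$ be drawn i.i.d.\ from a distribution $\mu$ on a finite alphabet $\X$, and list all strings of length $n$ from the most to the least likely under a model $\nu$. The position $G_\nu(X^n)$ of $X^n$ in this list is its guesswork, which is called matched if $\nu=\mu$ and mismatched otherwise. It counts the queries of a brute-force search that trusts the model, and its logarithm is, up to rounding, the length of a one-to-one code built for the model.

Massey~\cite{massey} related the mean of matched guesswork to entropy, and Ar{\i}kan~\cite{arikan} found the growth rate of its moments. Sundaresan~\cite{sundaresan} treated guessing when the source is not known exactly. Christiansen and Duffy~\cite{cd} established an LDP in the matched case, and Beirami \emph{et al.}~\cite{beirami} expressed its rate function through tilted distributions. Salamatian \emph{et al.}~\cite[Theorem~2]{slbm} then obtained the LDP under mismatch. Their proof compares guesswork with three sets of types, by a lemma whose justification is drawn from the proofs of two theorems in~\cite{beirami}. It continues with Sanov's theorem, a compactness argument for the minimizers, and the KKT conditions, in three cases.

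Recent work has used the method of types. Girish, Motter and Telatar~\cite{gmt} gave a short derivation of the matched tail exponents. Cohen~\cite[Proposition~1]{cohen} wrote the guesswork exponent of an individual string as a constrained maximum of entropy. Miyamoto, Combes and Yang~\cite{mcy} analyzed noise-guessing decoders with mismatched metrics. Estimates of this kind offer a second route to the mismatched LDP, through Sanov's theorem and the contraction principle. That route has to approximate distributions by types, control ties in the list, and solve two constrained optimization problems to reach the tilted form of the rate function.

Here we prove the theorem of~\cite{slbm} directly from its statement. The rate function is defined by two tilts that give $\log\nu$ the same mean, so a single weakly typical set $W$ is typical for both. The first tilt tells us where $W$ sits in the list. The second tells us the probability of $W$, which is the lower bound of the LDP. The likelihood ratio of $\mu$ to the second tilt is monotone along the list, so its value on $W$ bounds it on one whole side of $W$. This is the upper bound.

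The ingredients are known, and our contribution is the way they are combined. The set $W$ is the tilted weakly typical set of~\cite[Definition~18]{beirami} with a shrinking width, and Lemma~\ref{lem:position} below is a qualitative form of the guesswork estimates in~\cite[Theorem~2]{beirami}. The bound of a rank by a reciprocal probability goes back to Wyner~\cite{wyner}. Neighboring blocks of the list are compared in~\cite{cd}. The change of measure and the splitting of a closed set into two tails follow the usual proof of Cram\'er's theorem~\cite[Theorem~2.2.3]{dz}. None of these results is assumed in our proof of the LDP.

Section~\ref{sec:background} sets up the tilts and checks that the rate function is well defined. Section~\ref{sec:matched} recalls the matched case. Section~\ref{sec:mismatched} contains the theorem and its proof, Section~\ref{sec:coding} derives the consequences for one-to-one codes, and Section~\ref{sec:conclusion} concludes.

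\section{Background}\label{sec:background}

\subsection{Notation}

The alphabet $\X$ is finite with $|\X|\ge 2$, its uniform distribution is $\uX$, and logarithms are natural unless a base is shown. We write $H(\gamma)$ for entropy, $D(\gamma\|\mu)$ for relative entropy, and $H(\gamma\|\nu)=-\sum_a\gamma(a)\log\nu(a)$ for cross entropy. The product distribution on $\X^n$ is $\gamma^n$. The symbols $\Prob$ and $\mathbb{E}$ refer to $X^n\sim\mu^n$.

The guesswork $G_\nu$ is any bijection $\X^n\to\{1,\dots,|\X|^n\}$ along which $\nu^n$ is nonincreasing, so ties may be broken arbitrarily. We put $g_\nu=\log G_\nu$. Real random variables $M_n$ satisfy an LDP with a lower semicontinuous rate function $J$ if, for all open $O\subset\mathbb{R}$ and closed $F\subset\mathbb{R}$,
\begin{equation*}
\liminf_{n\to\infty}\frac1n\log\Prob(M_n\in O)\ge-\inf_O J,
\qquad
\limsup_{n\to\infty}\frac1n\log\Prob(M_n\in F)\le-\inf_F J .
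\end{equation*}

\subsection{Geometry}

The following is in force throughout.

\begin{assumption}\label{ass}
The distributions $\mu$ and $\nu$ are positive on $\X$, and $\nu$ has a unique most likely letter.
\end{assumption}

In~\cite{slbm} both distributions are required to be \emph{unambiguous}, that is, positive with a unique most likely and a unique least likely letter. This implies Assumption~\ref{ass}. The next two definitions are those of~\cite{slbm}.

\begin{definition}[tilts and projection]
For $\beta\in\mathbb{R}$, let
\begin{equation*}
[T(\nu,\mu,\beta)](a)=\frac{\mu(a)\nu(a)^\beta}{\sum_{b\in\X}\mu(b)\nu(b)^\beta},
\qquad T(\nu,\beta)=T(\nu,\uX,\beta).
\end{equation*}
At $\beta=\infty$ both denote their common limit, the point mass on the most likely letter of $\nu$. Let $\T_{\nu,\mu}=\{T(\nu,\mu,\beta):\beta\in\mathbb{R}\}$, $\T_\nu=\T_{\nu,\uX}$, and $\T_\nu^+=\{T(\nu,\alpha):0<\alpha<\infty\}$. The projection $\proj(\gamma)$ of a positive distribution $\gamma$ is the member of $\T_\nu$ whose cross entropy with respect to $\nu$ equals $H(\gamma\|\nu)$.
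\end{definition}

\begin{definition}[rate function]\label{def:rate}
For $t\in[0,\log|\X|]$, choose $\alpha(t)\in[0,\infty]$ and then $\beta(t)\in(-\infty,\infty]$ so that the tilts $p_t=T(\nu,\alpha(t))$ and $\gamma_t=T(\nu,\mu,\beta(t))$ satisfy
\begin{equation}\label{eq:def}
H(p_t)=t,\qquad H(\gamma_t\|\nu)=H(p_t\|\nu)=:s(t).
\end{equation}
Put $J(t)=D(\gamma_t\|\mu)$, and $J=\infty$ outside $[0,\log|\X|]$.
\end{definition}

Thus $\gamma_t$ is the point $\gamma_{\nu,\mu}(t)$ of~\cite{slbm}, where $\T_{\nu,\mu}$ meets the linear family $\mathcal{L}(\nu,\alpha(t))=\{\gamma:H(\gamma\|\nu)=s(t)\}$. At $t=0$ it is the limiting point mass.

\begin{lemma}[the rate function is well defined]\label{lem:param}
The projection and the parameters $\alpha(t)$, $\beta(t)$ exist and are unique. On $[0,\log|\X|]$, the function $s$ is strictly increasing, $\beta$ is strictly decreasing, and $J$ is continuous. For $0<t<\log|\X|$, both $\alpha(t)$ and $\beta(t)$ are finite and $\alpha(t)>0$. If $\proj(\mu)\in\T_\nu^+$, then $t^*:=H(\proj(\mu))$ lies in $(0,\log|\X|)$, and $\beta(t^*)=J(t^*)=0$.
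\end{lemma}

\begin{proof}
Write $r_\beta=T(\nu,\mu,\beta)$, and for real $\beta$ let $V_\beta>0$ be the variance of $\log\nu$ under $r_\beta$. Since $\frac{d}{d\beta}r_\beta(a)=r_\beta(a)\bigl(\log\nu(a)+H(r_\beta\|\nu)\bigr)$, we have
\begin{equation}\label{eq:deriv}
\frac{d}{d\beta}H(r_\beta\|\nu)=-V_\beta,\qquad \frac{d}{d\beta}D(r_\beta\|\mu)=\beta V_\beta .
\end{equation}
As $\beta\to\pm\infty$, the mass of $r_\beta$ moves to the most or least likely letters of $\nu$. Hence $\beta\mapsto H(r_\beta\|\nu)$ is a decreasing homeomorphism from $(-\infty,\infty]$ onto $[-\log\max\nu,\,-\log\min\nu)$. All this holds also with $\uX$ in place of $\mu$, which gives the projection. The second formula then shows that $\alpha\mapsto H(T(\nu,\alpha))=\log|\X|-D(T(\nu,\alpha)\|\uX)$ is a decreasing homeomorphism from $[0,\infty]$ onto $[0,\log|\X|]$. Composing these maps and their inverses gives the claims on $\alpha$, $s$, $\beta$ and $J$. Finally, if $\proj(\mu)\in\T_\nu^+$, then $\proj(\mu)=p_{t^*}$ with $0<t^*<\log|\X|$. So $s(t^*)=H(\mu\|\nu)$, and $\gamma_{t^*}=r_0=\mu$.
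\end{proof}

\section{Matched Guesswork}\label{sec:matched}

When $\nu=\mu$ we have $T(\mu,\mu,\beta)=T(\mu,1+\beta)$, so the two tilts in Definition~\ref{def:rate} coincide. The known result reads as follows~\cite{cd}, \cite[Theorem~5]{beirami}.

\begin{theorem}[matched LDP]\label{thm:matched}
If $\nu=\mu$ is unambiguous, then $\frac1n g_\mu(X^n)$ satisfies an LDP with rate function $D(T(\mu,\alpha(t))\|\mu)$ on $[0,\log|\X|]$.
\end{theorem}

We do not use Theorem~\ref{thm:matched}, which is a special case of Theorem~\ref{thm:main} below, but it shows what changes under mismatch. In the matched case, strings with nearly equal $\nu$-likelihood are nearly equally probable, so the probability of a block of them can be read from its size. Under mismatch their probabilities can differ exponentially, and size and probability need separate tilts.

\section{Mismatched Guesswork}\label{sec:mismatched}

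\begin{theorem}[mismatched LDP; {\cite[Theorem~2]{slbm}}]\label{thm:main}
Let $\mu$ and $\nu$ satisfy Assumption~\ref{ass}, and let $\proj(\mu)\in\T_\nu^+$. Then $\frac1n g_\nu(X^n)$ satisfies an LDP with the rate function $J(t)=D(\gamma_t\|\mu)$ of Definition~\ref{def:rate}.
\end{theorem}

We first introduce the set on which the proof rests. For fixed $t\in(0,\log|\X|)$, let
\begin{equation*}
z_t(x^n)=-\log\nu^n(x^n)-ns(t),\qquad W_n(t)=\{x^n\in\X^n:|z_t(x^n)|\le n^{2/3}\}.
\end{equation*}
Note that $z_t$ is nondecreasing along the list of guesses. The functions $\log p_t$ and $\log(\gamma_t/\mu)$ are affine in $\log\nu$, with slopes $\alpha(t)$ and $\beta(t)$. Their means under $p_t$ and $\gamma_t$, respectively, are $-t$ and $J(t)$, and $\log\nu$ has mean $-s(t)$ under both. Therefore, for every string,
\begin{align}
p_t^n(x^n)&=e^{-nt-\alpha(t)z_t(x^n)},\label{eq:p}\\
\mu^n(x^n)&=\gamma_t^n(x^n)\,e^{-nJ(t)+\beta(t)z_t(x^n)}.\label{eq:mu}
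\end{align}
Under either $p_t^n$ or $\gamma_t^n$, the variable $z_t$ is a sum of $n$ i.i.d.\ bounded terms of mean zero. By Chebyshev's inequality, both distributions give $W_n(t)$ probability $1-O(n^{-1/3})$. Summing \eqref{eq:p} and \eqref{eq:mu} over $W_n(t)$ yields
\begin{equation}\label{eq:W}
|W_n(t)|=e^{nt+o(n)},\qquad \mu^n(W_n(t))=e^{-nJ(t)+o(n)}.
\end{equation}

\begin{lemma}[position of the typical set]\label{lem:position}
For each $t\in(0,\log|\X|)$, we have $\frac1n g_\nu(x^n)\to t$ as $n\to\infty$, uniformly over $x^n\in W_n(t)$.
\end{lemma}

\begin{proof}
Let $x^n\in W_n(t)$. Since $\alpha(t)>0$, each of the first $G_\nu(x^n)$ guesses has $p_t^n$-probability at least $p_t^n(x^n)$. Thus $G_\nu(x^n)\le 1/p_t^n(x^n)\le e^{nt+\alpha(t)n^{2/3}}$ by \eqref{eq:p}.

Now fix $t'\in(0,t)$. As $s(t')<s(t)$, for large $n$ we have $ns(t')+n^{2/3}<ns(t)-n^{2/3}$, so all of $W_n(t')$ is guessed before any string of $W_n(t)$. Thus $G_\nu(x^n)\ge|W_n(t')|=e^{nt'+o(n)}$ by \eqref{eq:W}, and $t'$ may be taken arbitrarily close to $t$.
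\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $M_n=\frac1n g_\nu(X^n)$, which takes values in $[0,\log|\X|]$.

\emph{Lower bound.} Let $O$ be open and $t\in O\cap(0,\log|\X|)$. By Lemma~\ref{lem:position}, for large $n$ the event $X^n\in W_n(t)$ implies $M_n\in O$. So $\liminf\frac1n\log\Prob(M_n\in O)\ge-J(t)$ by \eqref{eq:W}. Since $J$ is continuous on $[0,\log|\X|]$, this extends to any endpoint that lies in $O$.

\emph{Upper bound.} Let $0\le u<t<t^*$, so that $\beta(t)>0$. By Lemma~\ref{lem:position}, for large $n$ every string with $\frac1n g_\nu(x^n)\le u$ is guessed before the nonempty set $W_n(t)$, and so has $z_t(x^n)\le n^{2/3}$. Summing \eqref{eq:mu} over these strings gives
\begin{equation}\label{eq:left}
\Prob(M_n\le u)\le e^{-nJ(t)+|\beta(t)|n^{2/3}}.
\end{equation}
Likewise, let $t^*<t<v\le\log|\X|$, so that $\beta(t)<0$. For large $n$ every string with $\frac1n g_\nu(x^n)\ge v$ is guessed after $W_n(t)$, and so has $z_t(x^n)\ge-n^{2/3}$. Hence $\Prob(M_n\ge v)$ obeys the same bound. Letting $t\downarrow u$ in the first case and $t\uparrow v$ in the second,
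\begin{equation}\label{eq:tails}
\limsup_{n\to\infty}\frac1n\log\Prob(M_n\le u)\le-J(u),\qquad
\limsup_{n\to\infty}\frac1n\log\Prob(M_n\ge v)\le-J(v).
\end{equation}
Now let $F$ be closed. If $t^*\in F$, then $\inf_F J=0$ and there is nothing to prove. Otherwise put $u=\max(F\cap[0,t^*])$ and $v=\min(F\cap[t^*,\log|\X|])$. Then
\begin{equation*}
\Prob(M_n\in F)\le\Prob(M_n\le u)+\Prob(M_n\ge v),
\end{equation*}
where a term is omitted if the set defining it is empty. Since $u,v\in F$, the bounds \eqref{eq:tails} complete the proof.
\end{proof}

\begin{remark}
The hypothesis $\proj(\mu)\in\T_\nu^+$ is equivalent to $H(\mu\|\nu)<H(\uX\|\nu)$. If it fails, then $\beta(t)>0$, and so $J(t)>0$, for all $t<\log|\X|$. The bound \eqref{eq:left} then holds whenever $0\le u<t<\log|\X|$, and it shows that $M_n\to\log|\X|$ in probability. The same proof, with $t^*=\log|\X|$, therefore gives the LDP with the single value $J(\log|\X|)$ replaced by $0$.
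\end{remark}

The growth rate of the moments follows as in~\cite[Corollary~2]{slbm}.

\begin{corollary}[moments]
Under the hypotheses of Theorem~\ref{thm:main}, for every $\rho>0$,
\begin{equation*}
\lim_{n\to\infty}\frac1{n\rho}\log\mathbb{E}\bigl[G_\nu(X^n)^\rho\bigr]
=\max_{0\le t\le\log|\X|}\Bigl\{t-\frac{J(t)}{\rho}\Bigr\}
=\max_{\gamma\in\T_{\nu,\mu}}\Bigl\{H(\proj(\gamma))-\frac{D(\gamma\|\mu)}{\rho}\Bigr\}.
\end{equation*}
\end{corollary}

\begin{proof}
By Varadhan's lemma~\cite[Theorem~4.3.1]{dz}, if $M_n$ satisfies an LDP with rate function $J$ on a compact interval and $f$ is continuous there, then $\frac1n\log\mathbb{E}[e^{nf(M_n)}]\to\max(f-J)$. Taking $f(t)=\rho t$ gives the first equality. The maximum is at least $t^*>0$, so it is not attained at $t=0$. For $t>0$ we have $\proj(\gamma_t)=p_t$, so the two objectives agree at $\gamma=\gamma_t$. The remaining members of $\T_{\nu,\mu}$ have parameter $\beta<\beta(\log|\X|)<0$. By \eqref{eq:deriv} their divergence from $\mu$ exceeds $J(\log|\X|)$, so they do no better than $t=\log|\X|$.
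\end{proof}

\section{Applications to One-to-One Coding}\label{sec:coding}

An optimal one-to-one code for $\nu^n$ maps the $k$th guess to the $k$th binary word in order of length, starting from the empty word. Its length in nats is $\ell(x^n)=\lfloor\log_2G_\nu(x^n)\rfloor\log 2$, so $g_\nu-\log2<\ell\le g_\nu$.

\begin{theorem}[mismatched one-to-one codes; {\cite[Theorem~3]{slbm}}]
Under the hypotheses of Theorem~\ref{thm:main}, for $H(\proj(\mu))<R<\log|\X|$,
\begin{equation*}
\lim_{n\to\infty}\frac1n\mathbb{E}[\ell(X^n)]=H(\proj(\mu)),\qquad
\lim_{n\to\infty}-\frac1n\log\Prob(\ell(X^n)>nR)=J(R).
\end{equation*}
\end{theorem}

\begin{proof}
For $t\ne t^*$ we have $\gamma_t\ne\mu$ and so $J(t)>0$. By \eqref{eq:tails}, the bounded variables $M_n$ converge in probability to $t^*=H(\proj(\mu))$, which gives the first limit. For $\epsilon>0$ and large $n$,
\begin{equation*}
\Prob(M_n>R+\epsilon)\le\Prob(\ell(X^n)>nR)\le\Prob(M_n\ge R).
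\end{equation*}
Apply the LDP lower bound on the left and \eqref{eq:tails} on the right, and use the continuity of $J$ as $\epsilon\downarrow0$.
\end{proof}

The comparison with prefix-free codes in~\cite{slbm} now takes one line. Write $\pi=\proj(\mu)$. Since $\log\pi$ is affine in $\log\nu$, it has the same mean under $\mu$ and under $\pi$. Hence
\begin{equation*}
H(\mu)+D(\mu\|\pi)=H(\pi)\le H(\pi\|\nu)=H(\mu)+D(\mu\|\nu).
\end{equation*}
Under the hypotheses of Theorem~\ref{thm:main}, mismatch therefore costs $D(\mu\|\pi)$ nats per letter. This is at most the prefix-free cost $D(\mu\|\nu)$, and it is zero exactly when $\mu\in\T_\nu^+$.

\section{Conclusion}\label{sec:conclusion}

We have derived the LDP for mismatched guesswork of a finite-alphabet i.i.d.\ source from the identities \eqref{eq:p} and \eqref{eq:mu} and Chebyshev's inequality. The two tilts in the rate function have separate roles: one locates a typical set in the list of guesses, and the other measures its probability. Because the argument compares only well-separated blocks of the list, the tie-breaking rule never enters. It would be natural to try the same argument for Markov sources, with tilted transition matrices in place of $p_t$ and $\gamma_t$.

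\end{document}
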